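\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\parbold}[1]{\vspace{.25em}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tq}{\tilde q}

\title{Test-optional Policies: How Much Must a Fair School Know About Test Access?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Garg's impossibility theorem says that a school that cannot tell who had access to a test must ignore scores if it is to treat otherwise identical applicants alike. They conjectured the same for the weaker requirement of demographic fairness. In their Gaussian model, we prove the conjecture for every policy that is fixed in advance, deterministic, or monotone in the score. We also show that some such proviso is needed, in their theorem as well.

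We then give the school a noisy \textit{signal} of access and find the exact limit on what students can gain from the test under a fair policy. Every informative signal lets the school use scores and be exactly fair. When reporting is voluntary and students maximize their chance of admission, one explicit ranking maximizes merit among observably fair policies at all capacities at once. For such students we also find the sharp rate, with its constant, at which the best-case value of the test vanishes as the signal strength and the tolerated unfairness go to zero. Requiring test takers to report raises this constant exactly when the test noise exceeds the school's remaining uncertainty about skill.
\end{abstract}

\section{Introduction}

\begin{quote}
\dots applicants will not be penalized or put at a disadvantage if they choose not to submit SAT or ACT scores. (University of Southern California, quoted by \citealp{dfk})
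\end{quote}
Promises of this kind are hard to keep. A student who can take the test can also pose as one who cannot, so any reward for a high score favors students with access. \citet{lg} formalized this difficulty in two extreme cases. A school that observes access perfectly can be fair by re-sampling the missing scores. For a school that knows nothing about access, their fairness impossibility theorem says that every \textit{observably fair} policy is \textit{test-blank}: if access has no effect among students with the same other features, then scores have no effect at all.

That theorem leaves three things unsettled. It does not cover \textit{demographic} fairness, which compares the two groups only in aggregate; Liu and Garg conjecture that this too is impossible. It says nothing about small violations of fairness. And it does not apply to a school that can guess at access, say from an applicant's high school, without being sure. We therefore ask: \textit{How much use can a fair school make of a test, given how much it knows about who could take it?}

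We work in their Gaussian model, where access is independent of skill, and add a signal of access that students cannot manipulate. Its strength $\delta\in[0,1]$ is the total variation distance between its distributions in the two groups. Liu and Garg's cases are $\delta=0$ and $\delta=1$.

First, we settle the \textbf{conjecture}. When $\delta=0$, a demographically fair policy is test-blank if it is fixed in advance, deterministic, or monotone in the score (Theorem~\ref{thm:conj}). For arbitrary policies, scores have no effect on expected estimates. The full conclusion can fail for arbitrary policies, even under observable fairness (Proposition~\ref{prop:example}).

Second, we extend the impossibility to an \textbf{exact bound} on what students gain from the test. The bound holds for every signal and every level of unfairness (Theorem~\ref{thm:bound}). It is attained by an observably fair policy under which reporting is weakly dominant (Theorem~\ref{thm:two}). Thus scores can be used fairly as soon as $\delta>0$. With voluntary reporting and students who maximize their chance of admission, one version of this policy has the highest merit of any observably fair policy, at every capacity (Theorem~\ref{thm:opt}).

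Third, we find the \textbf{rate} at which the impossibility sets in (Theorem~\ref{thm:rate}). Suppose that students maximize their chance of admission, and that the admission rate with access may exceed the rate without it by $\varepsilon$. As $\eta=\delta+\varepsilon\to0$, the merit that the test can add, under the best signal of strength $\delta$, is asymptotic to an explicit constant times $\eta\sqrt{\ln(1/\eta)}$. Requiring test takers to report changes none of Liu and Garg's conclusions, but it changes this constant when the test is noisy enough.

For a school, the lesson is that exact fairness does not require verifying access. An imperfect indicator suffices if its error rates are known. The school should use it to waive the test for some applicants, and let the others compete on scores.

After related work, Section~\ref{sec:model} sets up the model. Sections~\ref{sec:none}, \ref{sec:signal} and~\ref{sec:weak} give the three groups of results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

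\subsection*{Related work}

\parbold{Optional testing.} The model and the fairness notions are those of \citet{lg}, who build on \citet{glm}. Liu and Garg also suggest estimating access from context and studying the size of fairness violations, without analyzing either. We know of no later resolution of their conjecture. \citet{dfk} explain test-optional policies as a response to social pressure. \citet{knrv} and \citet{lsz} study retaking and the aggregation of scores.

\parbold{Fair ML and withheld features.} \citet{kr} characterize the classifiers that are robust to withholding as maxima of classifiers on subsets of the features. Our policy has this form; what is new is the choice of its two components, which makes it exactly fair and optimal. \citet{lee} protect users who withhold data by restricting what may be inferred from the omission.

Without strategic behavior, parity can be pursued through correlates of an unobserved attribute \citep{lcm,zjcd}. \citet{dg} show that the optimal fair classifiers at different thresholds then come from one ranking only under a nestedness condition. We prove that the analogous property always holds for observable fairness in our setting. When access is observed, our optimal estimate reduces, given the other features, to the barycenter predictor of \citet{cdhop} and \citet{llr}. We describe signals by their Neyman--Pearson trade-off functions, as \citet{drs} do for privacy.

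\parbold{Economics of disclosure.} That agents with bad evidence hide among those with none is the idea of \citet{dye} and \citet{jk}, and our upper bounds start from it. That a test can screen through the decision to take it goes back at least to \citet{gw}. This effect drives the second constant in Theorem~\ref{thm:rate}.

\section{Model}\label{sec:model}

We add an access signal to the model of \citet{lg}, and allow more general student preferences.

\parbold{Students.} A student has skill $q\sim\mathcal N(\mu,\sigma^2)$ and $K\ge2$ features. Feature $\theta_k$ equals $q$ plus independent $\mathcal N(0,\sigma_k^2)$ noise, and all variances are positive. Write $\theta=(\theta_1,\dots,\theta_{K-1})$ for the features that the school always sees, and $s=\theta_K$ for the score she would obtain on the test. The indicators $Z\ge Y\ge X$ record whether she has access, takes the test, and reports. Access has probability $\pi\in(0,1)$ and is independent of $(q,\theta,s)$. We write $\E_z$ and $\Pr_z$ for conditioning on $Z=z$.

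Let $v=\E[q\mid\theta]$, let $\xi=q-v$ be the residual skill, and let $\gamma^2$ be its variance. Put
\[
N=\frac{s-v}{\sqrt{\gamma^2+\sigma_K^2}},\qquad \tau=\frac{\gamma^2}{\sqrt{\gamma^2+\sigma_K^2}}.
\]
Then $(\xi,N)$ is Gaussian and independent of $\theta$, $N$ is standard normal, and $\E[\xi\mid N]=\tau N$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, let $\psi(c)=\varphi(\Phi^{-1}(c))$ and $\psi(0)=\psi(1)=0$.

\parbold{Access signal.} The school and the student see a signal $W$. Given $Z=z$, it is independent of $(q,\theta,s)$ and has density $p_z$ with respect to a common measure. Define
\[
\beta(c)=\min\Big\{\int a\,p_1\ :\ 0\le a\le1,\ \int a\,p_0=c\Big\},\qquad
\delta=\max_{c\in[0,1]}\,\big(c-\beta(c)\big).
\]
A rule based on $W$ that selects a fraction $c$ of students without access must select at least a fraction $\beta(c)$ of those with access. The \textit{strength} $\delta$ is the total variation distance between $p_0$ and $p_1$. No information means $\beta(c)=c$, and known access means $\beta\equiv0$.

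\parbold{School.} Call $I=(\theta,W)$ the student's \textit{file}. A policy $P$ gives her a possibly random estimate $\tq$, equal to $f_P(I,s)$ if she reports and to $\tq^{\,0}=f_P(I,\varnothing)$ if she does not. Estimates are real, except that $\tq^{\,0}=-\infty$ is allowed when the signal proves access, that is, when $p_0(W)=0$. Reporting is either \textit{voluntary} ($Y\ge X$) or \textit{required} of test takers ($Y=X$).

In general $f_P$ may depend on the students' strategies, as Bayesian estimation does. The policy is \textit{committed} if $f_P$ is fixed in advance, and \textit{deterministic} if $f_P$ is not random. A lottery announced before students act can be counted as part of $W$, which leaves $\beta$ unchanged.

\parbold{Student decisions and equilibrium.} A student with access decides whether to take the test knowing $(I,q)$, and whether to report knowing also $s$. She maximizes the expectation of $u(\tq)$, where $u$ is nondecreasing and left-continuous and $u(-\infty)=\inf u$. In an \textit{equilibrium}, almost every student acts optimally given $f_P$, and $f_P$ is what $P$ prescribes for these strategies. We consider only policies for which, in each equilibrium, $u(\tq)$ and the positive part of $u(\tq^{\,0})$ are integrable, and $\E_1[\,|u(f_P(I,s))|\mid I,q]$ is almost surely finite.

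Liu and Garg take $u(x)=x$. We call students \textit{admission-seeking} if the school admits those with $\tq>t$ and $u(x)=\one\{x>t\}$. The two preferences agree when the only estimates are ``admit'' and ``reject.'' If $A$ indicates admission, the \textit{capacity} is $\Pr(A=1)$ and the \textit{merit} is $\E[qA]$.

\subsection*{What does fair mean?}

\begin{definition}[\citealp{lg}]
A policy is \textbf{observably fair} if, in every equilibrium, $\tq$ is independent of $Z$ given $\theta$. It is \textbf{demographically fair} if, in every equilibrium, $\tq$ is independent of $Z$. It is \textbf{test-blank} if, in every equilibrium, $\tq$ is independent of $s$ given $\theta$.
\end{definition}

We disregard null sets throughout, since demographic fairness cannot detect them. Observable fairness implies demographic fairness, and Liu and Garg's latent skill fairness implies both. For a given equilibrium, define the \textit{gap} and the \textit{gain} by
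\[
\Delta=\E_1u(\tq)-\E_0u(\tq),\qquad \Gamma=\E_1u(\tq)-\E_1u(\tq^{\,0})\in[0,\infty].
\]
The gap measures unfairness, and is zero under each fairness notion. The gain measures what the test is worth to the students who can take it.

\section{When the school has no information about access}\label{sec:none}

Call a policy \textit{monotone} if, in every equilibrium, the distribution of $\tq$ given $(\theta,s)$ is stochastically nondecreasing in $s$.

\begin{thm}[Demographic impossibility]\label{thm:conj}
Suppose that $\delta=0$ and $u$ is strictly increasing. Reporting may be voluntary or required.
\begin{itemize}
\item[(a)] In any equilibrium of any policy, if $\Delta\le0$, then $\E[u(\tq)\mid I,q,s,Z]$ is a function of the file $I$ alone.
\item[(b)] A demographically fair policy that is committed, deterministic, or monotone is test-blank.
\end{itemize}
\end{thm}

Liu and Garg identify the obstacle: disparities at different values of $\theta$ might cancel. In expected utility they cannot, because they all have the same sign. Hence every student who reports is indifferent about doing so. Under required reporting she is at first known to be indifferent only on average over scores, and an analyticity argument extends this to each score. For a committed policy, every way of breaking the ties is then an equilibrium, and fairness in all of them determines the whole distribution of the estimate.

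Part (b) needs some proviso.

\begin{prop}\label{prop:example}
Suppose that there is no signal and $u(x)=x$. Under either reporting rule, there is an observably fair policy that is not test-blank.
\end{prop}

In the example, the score changes the variance of the estimate but not its mean, and non-reporters are re-sampled from the reporters. So Liu and Garg's theorem, read literally, needs a proviso too. Their proof considers policies that ignore scores and policies that give reporters their posterior means, and the example is of neither kind.

\section{When the school has a noisy signal of access}\label{sec:signal}

Theorem~\ref{thm:conj} rests on the case $\beta(c)=c$, $\Delta\le0$ of the following inequality.

\begin{thm}[Gain bound]\label{thm:bound}
Consider any signal, policy, reporting rule and equilibrium, and let $c_\theta(t)=\Pr_0(\tq>t\mid\theta)$. Then
\begin{equation}\label{eq:bound}
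\Gamma\le\Delta+\int\E\big[c_\theta(t)-\beta(c_\theta(t))\big]\,du(t).
\end{equation}
In particular, $\Gamma\le\Delta+\delta$ for admission-seeking students.
\end{thm}

Whatever students gain from the test either appears as unfairness or is offset by favoring files that suggest a lack of access. The function $\beta$ limits how well such a favor can be aimed.

\subsection{A fair policy that attains the bound}

Fix $\theta$, and suppose that the school wants to admit a fraction $c<1$ of each group. It admits a fraction $c$ of those without access on the signal alone, and in doing so admits a fraction $\beta(c)$ of those with access. Of the remaining students with access, it must admit the fraction
\[
r(c)=\frac{c-\beta(c)}{1-\beta(c)},
\]
and it can choose them by score. Convexity of $\beta$ makes $r$ nondecreasing (Lemma~\ref{lem:np}). The rules for different $c$ are therefore nested, and they define one ranking. In what follows, smaller ranks are better.

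\begin{definition}[Two-route policy]
Let $\ell=p_1(W)/p_0(W)\in[0,\infty]$, let $F$ be its distribution function given $Z=0$, and let $U$ be an independent uniform draw from $(0,1)$. A student's \textbf{waiver rank} and \textbf{score rank} are
\[
T=F(\ell-)+U\big(F(\ell)-F(\ell-)\big),\qquad
\rho=\inf\{c\in[0,1):r(c)>1-\Phi(N)\},
\]
with $T=1$ if $\ell=\infty$ and $\rho=1$ if the set is empty. Her final rank is $R=\min\{T,\rho\}$ if she reports, and $R=T$ otherwise. Her estimate is $h(\theta,R)$. Here the \textbf{scale} $h$ is any measurable function that is real and nonincreasing in $c\in(0,1)$, with $h(\theta,1)=-\infty$ and $u(h(\theta,U))$ integrable.
\end{definition}

\begin{thm}[Fairness from any signal]\label{thm:two}
For every signal, scale and reporting rule, the two-route policy has the following properties.
\begin{itemize}
\item[(a)] Taking the test and reporting is weakly dominant. Every equilibrium gives almost surely the same $u(\tq)$ as full reporting.
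\item[(b)] Under full reporting, $R$ is uniform on $(0,1)$ given $(\theta,Z)$, and \eqref{eq:bound} holds with equality and with $\Delta=0$.
\item[(c)] If $u$ is strictly increasing, the policy is observably fair. If also $\delta>0$ and $h$ is strictly decreasing in $c$, it is not test-blank.
\end{itemize}
\end{thm}

By choosing the scale, the school can give the estimates any distribution given $\theta$ under which $u(\tq)$ is integrable. For each such distribution, the integral in \eqref{eq:bound} is thus exactly the largest gain that fairness permits, whether fairness is demographic or observable. Theorems~\ref{thm:conj} and~\ref{thm:two}, with $h(\theta,c)=1-c$ on $(0,1)$, also locate the boundary of the impossibility.

\begin{cor}
Let $u$ be strictly increasing. Under either reporting rule, a committed policy that is demographically fair and not test-blank exists if and only if $\delta>0$. The same holds for observable fairness.
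\end{cor}

When $\delta=0$ we have $r\equiv0$, and the two-route policy ignores scores. When access is known, the scale $v+\tau\Phi^{-1}(1-c)$ gives Liu and Garg's re-sampling policy. If $F$ is continuous, the policy uses no lottery at all.

\subsection{The best observably fair policy}

Define $b(c)=(1-\beta(c))\,\psi(r(c))$ for $c<1$, and $b(1)=0$. This function is concave (Lemma~\ref{lem:b}); let $b'$ be its right derivative. Let $P^*$ be the two-route policy with scale
\[
h^*(\theta,c)=v+\pi\tau\,b'(c),
\]
and let $\tq^*$ be its estimate under full reporting.

\begin{thm}[Optimality at every capacity]\label{thm:opt}
We have $\tq^*=\E[q\mid\theta,R]$ and
\[
\E(q-\tq^*)^2=\gamma^2-\pi^2\tau^2\int_0^1b'(c)^2\,dc.
\]
Moreover, suppose that reporting is voluntary.
\begin{itemize}
\item[(a)] Let students be admission-seeking, and fix any capacity $\kappa\in(0,1)$. Admitting the fraction $\kappa$ with the highest $\tq^*$ maximizes merit over all policies and equilibria with capacity $\kappa$ and $\Pr_0(A=1\mid\theta)=\Pr_1(A=1\mid\theta)$.
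\item[(b)] Let $u(x)=x$. No observably fair policy that is deterministic, or announces its lottery before students act, has an equilibrium with smaller mean squared error than $\tq^*$.
\end{itemize}
\end{thm}

The proof observes that a student with access is admitted with probability at least $\beta(c)$, whatever her score. Subject to this floor, the best the school can do is to give the remaining seats to the top scorers, as $P^*$ does. Announcing $U$ does not change the outcome of $P^*$, so it belongs to the class in (b).

A moderately accurate signal goes a long way. Suppose that a binary flag is right for $80\%$ of each group, and that the school admits $40\%$ of the students with some value of $\theta$. It waives the test for half of those flagged as lacking access, so $\beta=0.1$, and it admits any other student whose score is in the top third for that $\theta$. The merit added by the test is then $b(0.4)/\psi(0.4)\approx85\%$ of what perfect knowledge of access would allow.

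When access is known, $P^*$ is re-sampling with the effect of the score shrunk by the factor $\pi$. Its mean squared error is $\gamma^2-\pi^2\tau^2$, against $\gamma^2-(2\pi-1)\tau^2$ for re-sampling itself.

\section{When the signal is weak and little unfairness is tolerated}\label{sec:weak}

We return to demographic fairness, now required only approximately. Let students be admission-seeking, fix a capacity $\kappa\in(0,1)$, and define $t_0$ by $\Pr(v>t_0)=\kappa$. The best merit available from files alone is $M_0=\E[v\one\{v>t_0\}]$. Define the \textit{value of the test} by
\[
V(\delta,\varepsilon)=\sup\ \E[qA]-M_0,
\]
where the supremum is over all signals of strength $\delta$, and all policies and equilibria with capacity $\kappa$ and gap $\Delta\le\varepsilon$.

\begin{thm}[Sharp rate]\label{thm:rate}
Let $\varepsilon\ge0$ and $\eta=\delta+\varepsilon$.
\begin{itemize}
\item[(a)] If $\eta\le1/2$, then $V\le\pi\tau\psi(\eta)$ under voluntary reporting, and $V\le\pi\gamma\psi(\eta)$ under required reporting.
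\item[(b)] As $\eta\downarrow0$ with the other parameters fixed, uniformly in how $\eta$ is split between $\delta$ and $\varepsilon$,
\[
V(\delta,\varepsilon)=(1+o(1))\,\pi\tau_*\,\eta\sqrt{2\ln(1/\eta)},\qquad
\tau_*=\begin{cases}\tau&\text{if reporting is voluntary,}\\ \max\{\tau,\gamma/\sqrt2\}&\text{if it is required.}\end{cases}
\]
\end{itemize}
\end{thm}

To first order, knowledge and tolerance are interchangeable. The rate is attained by verifying the access of a random fraction $\delta$ of applicants.

The two constants differ exactly when $\sigma_K>\gamma$. Under required reporting, the school can offer a choice between a coin toss and a very hard test. Only students who know that they are strong choose the test, so their choice reveals more than a noisy score does. Coin tosses waste seats, however, and the school can afford them only for a fraction of about $\sqrt\eta$ of the files, those nearest the margin. Drawing a mass $\eta$ of students from this smaller pool costs the factor $\sqrt2$. Most of the proof goes into showing that no other scheme does better.

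\section{Discussion}\label{sec:disc}

Two assumptions matter most. As in \citet{lg}, access is independent of skill and features. If it were not, the features would themselves be a signal of access, and the proof of Theorem~\ref{thm:conj} would not apply. We also assume that the school knows the distribution of the signal and that students cannot alter it. This suits an audit or a record of closed test centers better than an unverified declaration.

\parbold{Policy impact and future work.} The two-route policy is easy to describe to applicants: each is ranked once without a score and once with it, and keeps the better rank. Submitting never hurts, and students with the same other features have the same prospects with or without access. Three exact optimization problems remain open at a fixed $\delta>0$: required reporting, demographic in place of observable fairness, and students with $u(x)=x$ who face unannounced lotteries. Theorem~\ref{thm:bound} applies to all three, but Theorem~\ref{thm:opt} does not.

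\begin{thebibliography}{99}
\bibitem[Chzhen et al.(2020)]{cdhop} E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. \textit{NeurIPS}, 2020.
\bibitem[Dessein et al.(2024)]{dfk} W. Dessein, A. Frankel, and N. Kartik. Test-optional admissions. arXiv:2304.07551, version of November 2024.
\bibitem[Divol and Gaucher(2024)]{dg} V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
\bibitem[Dong et al.(2022)]{drs} J. Dong, A. Roth, and W. Su. Gaussian differential privacy. \textit{Journal of the Royal Statistical Society, Series B}, 84, 2022.
\bibitem[Dye(1985)]{dye} R. Dye. Disclosure of nonproprietary information. \textit{Journal of Accounting Research}, 23, 1985.
\bibitem[Garg et al.(2020)]{glm} N. Garg, H. Li, and F. Monachou. Dropping standardized testing for admissions trades off information and access. arXiv:2010.04396, 2020.
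\bibitem[Guasch and Weiss(1981)]{gw} J. L. Guasch and A. Weiss. Self-selection in the labor market. \textit{American Economic Review}, 71, 1981.
\bibitem[Jung and Kwon(1988)]{jk} W.-O. Jung and Y. Kwon. Disclosure when the market is unsure of information endowment of managers. \textit{Journal of Accounting Research}, 26, 1988.
\bibitem[Kannan et al.(2021)]{knrv} S. Kannan, M. Niu, A. Roth, and R. Vohra. Best vs.\ all: Equity and accuracy of standardized test score reporting. arXiv:2102.07809, 2021.
\bibitem[Krishnaswamy et al.(2020)]{kr} A. Krishnaswamy, H. Li, D. Rein, H. Zhang, and V. Conitzer. Classification with strategically withheld data. arXiv:2012.10203, 2020.
\bibitem[Le Gouic et al.(2020)]{llr} T. Le Gouic, J.-M. Loubes, and P. Rigollet. Projection to fairness in statistical learning. Preprint, 2020.
\bibitem[Leemann et al.(2022)]{lee} T. Leemann, M. Pawelczyk, C. T. Eberle, and G. Kasneci. I prefer not to say: Protecting user consent in models with optional personal data. arXiv:2210.13954, 2022.
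\bibitem[Ling et al.(2026)]{lsz} C. Ling, D. Sen, and J. Ziani. Effort matters in score-based admissions: How retaking and aggregation shape test scores. arXiv:2607.25974, 2026.
\bibitem[Lipton et al.(2018)]{lcm} Z. Lipton, A. Chouldechova, and J. McAuley. Does mitigating ML's impact disparity require treatment disparity? \textit{NeurIPS}, 2018.
\bibitem[Liu and Garg(2021)]{lg} Z. Liu and N. Garg. Test-optional policies: Overcoming strategic behavior and informational gaps. arXiv:2107.08922, 2021.
\bibitem[R\"uschendorf(2009)]{ru} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \textit{Journal of Statistical Planning and Inference}, 139, 2009.
\bibitem[Zeng et al.(2024)]{zjcd} X. Zeng, K. Jiang, G. Cheng, and E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.
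\end{thebibliography}

\appendix
\section{Proofs}

Write $\varphi_a$ for the density of $\mathcal N(0,a^2)$. Given an equilibrium, define the expected utilities of withholding, of reporting, and of taking a test that must be reported:
\[
m_0(I)=\E[u(\tq^{\,0})\mid I],\quad m_1(I,s)=\E[u(f_P(I,s))\mid I,s],\quad H(I,q)=\int m_1(I,s)\varphi_{\sigma_K}(s-q)\,ds.
\]

\begin{lem}\label{lem:payoff}
Under voluntary reporting, $\E_1[u(\tq)\mid I,q,s]=\max\{m_0,m_1\}$. Under required reporting, $\E_1[u(\tq)\mid I,q]=\max\{m_0,H\}$.
\end{lem}
\begin{proof}
Under voluntary reporting the left side is at most the maximum, and the student attains the maximum by taking the test and reporting when $m_1>m_0$. By optimality, the two sides have the same finite expectation given $(I,q)$, so they agree almost surely. Under required reporting her two options are worth $m_0$ and $H$.
\end{proof}

We use two standard facts. The first is the completeness of the Gaussian location family.

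\begin{lem}\label{lem:complete}
Suppose that $G(q)=\int g(s)\varphi_{\sigma_K}(s-q)\,ds$ converges absolutely for almost every $q$ and vanishes on a set of positive measure. Then $g=0$ almost everywhere.
\end{lem}
\begin{proof}
We have $\exp(q^2/2\sigma_K^2)G(q)=\int g(s)\varphi_{\sigma_K}(s)\exp(qs/\sigma_K^2)\,ds$. This converges absolutely for arbitrarily large positive and negative $q$, so it extends to an entire function. Its zeros accumulate, so it vanishes identically. On the imaginary axis it is the Fourier transform of $g\varphi_{\sigma_K}$, which is therefore zero.
\end{proof}

The second is that, if $N'$ is standard normal and $a$ is any $[0,1]$-valued random variable with mean $c$, then
\begin{equation}\label{eq:tail}
\E[N'a]\le\psi(c),
\end{equation}
with equality for $a=\one\{N'>z\}$, where $z=\Phi^{-1}(1-c)$. For $0<c<1$ this follows from $\E[(N'-z)a]\le\E(N'-z)_+=\psi(c)-zc$.

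\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conj}}]
Since $\delta=0$, the signal is independent of $(q,\theta,s,Z)$. Hence $\E_1u(\tq^{\,0})=\E_0u(\tq)$ and $\Gamma=\Delta$. Put $g=m_1-m_0$ and $G=H-m_0$.

\parbold{Part (a).} Under voluntary reporting, Lemma~\ref{lem:payoff} gives $\E g_+=\Gamma\le0$. So $g\le0$ almost surely, and almost every reporter lies in $\mathcal T=\{(I,s):g(I,s)=0\}$.

Under required reporting, it gives $\E G_+\le0$. So $G\le0$ almost surely, and almost every test taker has $G=0$. Let $\mathcal F$ be the set of files for which $g(I,\cdot)=0$ almost everywhere. For almost every $I\notin\mathcal F$, Lemma~\ref{lem:complete} shows that $G(I,\cdot)$ vanishes only on a null set. As $q$ has a density given $I$, almost every test taker has $I\in\mathcal F$.

In both cases $m_1=m_0$ for almost every reporter, so $\E[u(\tq)\mid I,q,s,Z]=m_0(I)$.

\parbold{Part (b).} Fix an equilibrium. Demographic fairness gives $\Delta=0$, so the conclusions above apply.

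If the policy is deterministic, then $m_1=m_0$ means $f_P(I,s)=f_P(I,\varnothing)$, because $u$ is injective. So $\tq=\tq^{\,0}$, which is independent of $s$ given $\theta$.

If the policy is monotone, the distributions of $\tq$ given $(\theta,s)$ are stochastically ordered in $s$. By (a), for almost every $s$ they give $u$ the same finite mean $\E[m_0\mid\theta]$. Since $u$ is strictly increasing, they coincide.

If the policy is committed, define for rational $t$
\[
d_t(I,s)=\Pr(f_P(I,s)>t\mid I,s)-\Pr(\tq^{\,0}>t\mid I).
\]
Under voluntary reporting, take any measurable $\mathcal S\subseteq\mathcal T$. Let all students with access take the test, and let them report exactly on $\mathcal S$. Since $f_P$ is unchanged and $g\le0$, this is an equilibrium. Fairness in it gives $\E[d_t\one_{\mathcal S}]=0$. As $\mathcal S$ is arbitrary, $d_t=0$ almost everywhere on $\mathcal T$.

Under required reporting, take any measurable $\mathcal S\subseteq\mathcal F\times\mathbb R$. Taking the test exactly when $(I,q)\in\mathcal S$ is an equilibrium, and fairness in it gives $\E[d_t\one\{(I,q)\in\mathcal S\}]=0$. Hence $\E[d_t\mid I,q]=0$ almost everywhere on $\mathcal F\times\mathbb R$. By Lemma~\ref{lem:complete}, $d_t(I,\cdot)=0$ almost everywhere, for almost every $I\in\mathcal F$.

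In both cases, almost every reporter in the original equilibrium has $d_t=0$ for all rational $t$. So the distribution of $\tq$ given $(I,q,s,Z)$ is that of $\tq^{\,0}$ given $I$, and $\tq$ is independent of $s$ given $\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
Let $\chi=\pm1$ be a fair coin. Give a reporter the estimate $v+\chi\one\{s>v\}$. Give a non-reporter $v+\chi$ with probability $\Pr(s>v\mid\theta,X=1)$, and $v$ otherwise; take this probability to be zero if $\Pr(X=1\mid\theta)=0$. Every action has expected estimate $v$, so every strategy profile is an equilibrium. In each of them, reporters and non-reporters have the same distribution of estimates given $\theta$, so the policy is observably fair. Under full reporting,
\[
\Pr(\tq\ne v\mid\theta,s)=\pi\one\{s>v\}+(1-\pi)/2,
\]
which depends on $s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bound}}]
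Here $du$ is the measure that gives $[x',x)$ the mass $u(x)-u(x')$. If $Q$ takes values in $[-\infty,\infty)$ and $u(Q)_+$ is integrable, Tonelli's theorem on each half-line gives
\[
\E u(Q)-u(0)=\int\big(\Pr(Q>t)-\one\{t<0\}\big)\,du(t).
\]
Apply this to $\tq^{\,0}$ in each group. Given $Z=0$ we have $\tq=\tq^{\,0}$, and the integral converges absolutely. We may therefore subtract:
\begin{equation}\label{eq:identity}
\Gamma-\Delta=\E_0u(\tq^{\,0})-\E_1u(\tq^{\,0})=\int\E\big[c_\theta(t)-{\Pr}_1(\tq^{\,0}>t\mid\theta)\big]\,du(t).
\end{equation}
For fixed $\theta$ and $t$, the function $a(w)=\Pr(\tq^{\,0}>t\mid\theta,W=w)$ has $\int ap_0=c_\theta(t)$. Hence $\Pr_1(\tq^{\,0}>t\mid\theta)=\int ap_1\ge\beta(c_\theta(t))$, which proves \eqref{eq:bound}. For admission-seeking students, $du$ is a unit point mass.
\end{proof}

\begin{lem}\label{lem:np}
Given $Z=0$, the waiver rank $T$ is uniform. Given $Z=1$, it has no atom in $[0,1)$, and $\Pr_1(T<c)=\beta(c)$ for all $c\in[0,1]$. The function $\beta$ is convex and continuous. On $[0,1)$, the function $r$ is continuous and nondecreasing, with $0\le r(c)\le c$.
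\end{lem}
\begin{proof}
For any real random variable $\ell$ with distribution function $F$, the transform that defines $T$ is uniform \citep{ru}. This is the first claim. The event $\{T<1\}$ is contained in $\{p_0(W)>0\}$, where the law of $(W,U)$ given $Z=1$ is absolutely continuous with respect to its law given $Z=0$. So $T$ has no atom in $[0,1)$ given $Z=1$.

Next comes the Neyman--Pearson argument. Let $a_c(w)=\Pr(T<c\mid W=w)$, so that $\int a_cp_0=c$. For $0<c<1$, put $\ell_c=\inf\{x:F(x)\ge c\}$. Then $a_c=1$ where $\ell<\ell_c$, and $a_c=0$ where $\ell>\ell_c$. Any $a$ in the definition of $\beta(c)$ therefore satisfies
\[
\int(a-a_c)p_1=\int(a-a_c)(p_1-\ell_cp_0)\ge0.
\]
The function $a_0=0$ is also a minimizer. So is $a_1$, which equals one almost everywhere on $\{p_0>0\}$ and zero on $\{p_0=0\}$. Thus $\beta(c)=\Pr_1(T<c)$, which is continuous on $[0,1]$.

Mixing minimizers shows that $\beta$ is convex, and $a\equiv c$ shows that $\beta(c)\le c$. Hence $r$ is continuous and $0\le r(c)\le c$. For $c<c'<1$, write $c'=(1-\lambda)c+\lambda$. Then $1-c'=(1-\lambda)(1-c)$, while convexity and $\beta(1)\le1$ give $1-\beta(c')\ge(1-\lambda)(1-\beta(c))$. So $1-r(c)=(1-c)/(1-\beta(c))$ is nonincreasing.
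\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two}}]
\parbold{Part (a).} For every score and every value of $U$, reporting weakly lowers $R$, and so weakly raises $u(\tq)$. Full reporting is thus optimal, and its expected utility is finite by the uniformity proved below. Any other optimal strategy has pointwise no greater utility and the same expectation, so it has the same utility almost surely.

\parbold{Part (b).} Given $Z=0$, we have $R=T$, which is uniform and independent of $\theta$. Let $c<1$. Since $r$ is continuous and nondecreasing with $r(0)=0$, we have $\rho<c$ if and only if $1-\Phi(N)<r(c)$. Given $Z=1$, the variables $T$, $N$ and $\theta$ are independent, so
\begin{equation}\label{eq:rank}
{\Pr}_1(R<c\mid\theta,s)=\beta(c)+(1-\beta(c))\,\one\{1-\Phi(N)<r(c)\}.
\end{equation}
Averaging over $s$ gives $\beta(c)+(1-\beta(c))r(c)=c$. So $R$ is uniform given $(\theta,Z)$, and $\Delta=0$.

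By monotonicity of $h$, the convention $h(\theta,1)=-\infty$ and Lemma~\ref{lem:np}, the events $\{h(\theta,T)>t\}$ and $\{T<c_\theta(t)\}$ agree almost surely in both groups. Hence $\Pr_1(\tq^{\,0}>t\mid\theta)=\beta(c_\theta(t))$, and \eqref{eq:identity} gives equality in \eqref{eq:bound}.

\parbold{Part (c).} If $u$ is strictly increasing, then by (a) every equilibrium has the same estimates as full reporting, and (b) gives observable fairness. If $\delta>0$, continuity of $\beta$ gives a $c\in(0,1)$ with $0<r(c)<1$. Then \eqref{eq:rank} depends on $s$, while $\Pr_0(R<c\mid\theta,s)=c$ does not. For strictly decreasing $h$, the event $\{R<c\}$ equals $\{\tq>h(\theta,c)\}$. So the policy is not test-blank.
\end{proof}

\begin{lem}\label{lem:b}
For $c\in[0,1]$, we have $b(c)=\max\{\E[Na(N)]:\beta(c)\le a\le1,\ \E a(N)=c\}$. The function $b$ is concave and continuous, with $b(0)=b(1)=0$.
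\end{lem}
\begin{proof}
For $c<1$, write $a=\beta(c)+(1-\beta(c))\bar a$. Then $\bar a$ takes values in $[0,1]$ and has mean $r(c)$, so \eqref{eq:tail} gives the formula. For $c=1$ both sides vanish. Since $\beta$ is convex, a mixture of functions feasible for $c$ and $c'$ is feasible for the same mixture of $c$ and $c'$. So $b$ is concave. Continuity at the endpoints follows from $0\le b\le\psi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
\parbold{The estimate is a posterior mean.} Given $(\theta,Z=0)$, the rank $R$ is independent of $\xi$. Given $(\theta,Z=1)$, it depends on $\xi$ only through $N$. By \eqref{eq:rank} and the equality case of \eqref{eq:tail},
\[
\E[\xi\one\{R<c\}\mid\theta]=\pi\tau b(c)=\pi\tau\int_0^cb'.
\]
As $R$ is uniform given $\theta$, this says that $\E[\xi\mid\theta,R]=\pi\tau b'(R)$. Both formulas follow.

\parbold{A bound for competing rules.} Suppose that an indicator $A$ satisfies, for some $[0,1]$-valued functions $a_0$ and $a_1$,
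\begin{equation}\label{eq:form}
\E_0[A\mid I,q,s]=a_0(I),\qquad \E_1[A\mid I,q,s]=\max\{a_0(I),a_1(I,s)\},
\end{equation}
and that $\E_0[A\mid\theta]=\E_1[A\mid\theta]=c(\theta)$. Averaging over $W$ shows that $\E_1[A\mid\theta,q,s]$ is a function of $(\theta,N)$. This function is at least $\int a_0(\theta,w)p_1(w)\ge\beta(c(\theta))$, and its mean given $\theta$ is $c(\theta)$. Lemma~\ref{lem:b} gives $\E_1[\xi A\mid\theta]\le\tau b(c(\theta))$, while $\E_0[\xi A\mid\theta]=0$. So for every real $t$,
\[
\E[(q-t)A\mid\theta]\le(v-t)c(\theta)+\pi\tau b(c(\theta))=\int_0^{c(\theta)}(h^*(\theta,c)-t)\,dc\le\int_0^1(h^*(\theta,c)-t)_+\,dc.
\]
The last integral is $\E[(\tq^*-t)_+\mid\theta]$. Since $\tq^*$ is a posterior mean,
\begin{equation}\label{eq:dom}
\E[(q-t)A]\le\E[(q-t)\one\{\tq^*>t\}].
\end{equation}

\parbold{Part (a).} By Lemma~\ref{lem:payoff}, every equilibrium admission indicator has the form \eqref{eq:form}. Since $v$ has a density and is independent of $R$, there is a $t$ with $\Pr(\tq^*>t)=\kappa$. Adding $t\kappa$ to both sides of \eqref{eq:dom} gives $\E[qA]\le\E[q\one\{\tq^*>t\}]$. By Theorem~\ref{thm:two}, $P^*$ with cutoff $t$ attains this merit and meets the fairness constraint in every equilibrium.

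\parbold{Part (b).} Count any announced lottery as part of $W$. By Lemma~\ref{lem:payoff}, a student with access receives $\tq=\max\{f_P(I,\varnothing),f_P(I,s)\}$. So $A=\one\{\tq>t\}$ has the form \eqref{eq:form} for every $t$, and observable fairness gives \eqref{eq:dom}. We may assume that $\E(q-\tq)^2<\infty$. Then Fubini's theorem gives
\[
\E(q-\tq)^2-\E(q-\tq^*)^2=2\int\E\big[(q-t)(\one\{\tq^*>t\}-\one\{\tq>t\})\big]\,dt\ge0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
Here $m_0$, $m_1$ and $H$ are admission probabilities. Let $D=(m_1-m_0)_+$ under voluntary reporting, and $D=(H-m_0)_+$ under required reporting. By Lemma~\ref{lem:payoff} and Theorem~\ref{thm:bound}, $\E_1D=\Gamma\le\eta$.

Since $\xi$ is independent of $(I,Z)$, we have $\E[\xi A]=\pi\E_1[\xi D]$. Since $A$ and $\one\{v>t_0\}$ have the same mean, $\E[vA]-M_0=\E[(v-t_0)(A-\one\{v>t_0\})]$. Together,
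\begin{equation}\label{eq:decomp}
\E[qA]-M_0=\pi\E_1[\xi D]-\Lambda,\qquad
\Lambda=\E\big[|v-t_0|\cdot|A-\one\{v>t_0\}|\big]\ge0.
\end{equation}

\parbold{Part (a).} Applying \eqref{eq:tail} to $\xi/\gamma$ gives $\E_1[\xi D]\le\gamma\psi(\Gamma)$. Under voluntary reporting, $D$ is a function of $(I,N)$, so $\E_1[\xi D]=\tau\E_1[ND]\le\tau\psi(\Gamma)$. It remains to note that $\psi$ increases on $[0,1/2]$.

For the rest of the proof let $L=\sqrt{2\ln(1/\eta)}$. Implied constants do not depend on the signal, the policy, or the split of $\eta$. We have $\psi(\eta)\le\eta L+\E(N-L)_+\le\eta(L+1)$, so (a) gives the upper bound in (b) for voluntary reporting.

\parbold{Upper bound for required reporting: lotteries are rare.} We may assume that $\E[qA]\ge M_0$. Then \eqref{eq:decomp} gives $\Lambda\le\pi\gamma\psi(\eta)=O(\eta L)$. Let $\alpha(I)=\min\{m_0,1-m_0\}$. Given $I$ and $Z=0$, the probability that $A\ne\one\{v>t_0\}$ is at least $\alpha$. Hence $\E_0[|v-t_0|\alpha]\le\Lambda/(1-\pi)$. As $v$ has a bounded density,
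\begin{equation}\label{eq:alpha}
\E_1\alpha\le\delta+\E_0\alpha\le\delta+\Pr(|v-t_0|\le\sqrt\eta)+\frac{\Lambda}{(1-\pi)\sqrt\eta}=O(\sqrt\eta\,L).
\end{equation}

\parbold{Upper bound for required reporting: little of the gain goes to extreme skills.} Let $\lambda=\gamma^2/(\gamma^2+\sigma_K^2)$ and $\omega^2=\lambda\sigma_K^2$, so that $\xi$ is $\mathcal N(\lambda z,\omega^2)$ given $s-v=z$. Fix $\zeta>0$ and put
\[
y=(1+\zeta)L\sqrt{\gamma^2+\sigma_K^2},\qquad x=(1+\zeta)\tau_*L+1,\qquad B=\exp(y/\sigma_K^2)=\eta^{-o(1)}.
\]
Note that $\lambda y=(1+\zeta)\tau L\le x-1$. Fix a file $I$, and regard $H$ and $D$ as functions of $\xi$. Let
\[
H_y(\xi)=\int_{z\le y}m_1(I,v+z)\varphi_{\sigma_K}(z-\xi)\,dz,
\]
so that $H_y\le H\le H_y+\Pr(s-v>y\mid\xi)$. For $\xi\ge x$ and $z\le y$,
\begin{align*}
\frac{\varphi_{\sigma_K}(z-\xi)}{\varphi_{\sigma_K}(z-\xi+1)}&=\exp\Big(\frac{z-\xi+1/2}{\sigma_K^2}\Big)\le B,\\
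\frac{\varphi_\gamma(\xi)\varphi_{\sigma_K}(z-\xi)}{\varphi_\gamma(\xi-1)\varphi_{\sigma_K}(z-\xi+1)}&=\frac{\varphi_\omega(\xi-\lambda z)}{\varphi_\omega(\xi-1-\lambda z)}=\exp\Big(-\frac{\xi-\lambda z-1/2}{\omega^2}\Big)\le e^{-(\xi-x)/\omega^2}.
\end{align*}
Integrating against $m_1$ gives, for $\xi\ge x$,
\begin{equation}\label{eq:shift}
H_y(\xi)\le BH_y(\xi-1),\qquad \varphi_\gamma(\xi)H_y(\xi)\le e^{-(\xi-x)/\omega^2}\varphi_\gamma(\xi-1)H_y(\xi-1).
\end{equation}
We claim that, for $\xi\ge x$,
\begin{equation}\label{eq:three}
\varphi_\gamma(\xi)D(\xi)\le\varphi_\gamma(\xi)\Pr(s-v>y\mid\xi)+2B\alpha\,\varphi_\gamma(\xi)+2e^{-(\xi-x)/\omega^2}\varphi_\gamma(\xi-1)D(\xi-1).
\end{equation}
There are three cases.
\begin{itemize}
\item If $m_0\ge1/2$, then $D\le1-m_0=\alpha$.
\item If $m_0<1/2$ and $H_y(\xi-1)\le2m_0$, the first inequality in \eqref{eq:shift} gives $H_y(\xi)\le2B\alpha$.
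\item If $m_0<1/2$ and $H_y(\xi-1)>2m_0$, then $H_y(\xi-1)\le2(H_y(\xi-1)-m_0)\le2D(\xi-1)$. The second inequality in \eqref{eq:shift} then bounds $\varphi_\gamma(\xi)H_y(\xi)$ by the last term of \eqref{eq:three}.
\end{itemize}
Since $D\le H$, the claim follows. Multiply \eqref{eq:three} by $\xi-x$, integrate over $\xi\ge x$, and average over files given $Z=1$. Using $w\exp(-w/\omega^2)\le\omega^2$, we obtain
\[
\E_1[(\xi-x)_+D]\le\E\big[|\xi|\one\{N>(1+\zeta)L\}\big]+2B\,\E_1[\alpha]\,\E(\xi-x)_++2\omega^2\eta.
\]
The first term is $O(\varphi((1+\zeta)L))=o(\eta)$, because $\E[|\xi|\mid N]\le\tau|N|+\omega$. For the second, $x/\gamma\ge(1+\zeta)L/\sqrt2$ gives
\[
\E(\xi-x)_+\le\gamma\varphi(x/\gamma)\le\gamma\,\eta^{(1+\zeta)^2/2}.
\]
By \eqref{eq:alpha}, the second term is thus at most $\eta^{1+\zeta-o(1)}=o(\eta)$. Therefore
\[
\E_1[\xi D]\le x\eta+\E_1[(\xi-x)_+D]\le(1+\zeta)\tau_*\eta L+O(\eta).
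\]
As $\zeta$ is arbitrary, \eqref{eq:decomp} gives the upper bound.

\parbold{Lower bounds.} Let the signal reveal $Z$ with probability $\delta$ and be blank otherwise. It has strength $\delta$. Regardless of scores, admit every student revealed to lack access and reject every student revealed to have it. Then $\E_0m_0-\E_1m_0=\delta$, so $\Delta=\Gamma-\delta$. We give two rules for files with a blank signal. In each, we choose parameters so that
\begin{equation}\label{eq:calib}
\delta+(1-\delta)\E[m_0\mid W\text{ blank}]=\kappa-\pi\varepsilon,\qquad\Gamma=\eta.
\end{equation}
The gap is then exactly $\varepsilon$, and the capacity is $\kappa$.

\textit{First rule, under either reporting rule.} Admit if $v>t$. If $v\le t$, admit only on a reported score with $N>z$. For small $\eta$, the first equation in \eqref{eq:calib} has a solution $t=t_0+O(\eta)$. The second reads $(1-\delta)\Pr(v\le t)(1-\Phi(z))=\eta$. So $1-\Phi(z)=\Theta(\eta)$ and $z=(1+o(1))L$, which gives
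\[
\E_1[\xi D]\ge\tau z\eta=(1+o(1))\tau\eta L.
\]
The decision differs from $\one\{v>t_0\}$ only if the signal is revealing, or $N>z$, or $v$ lies between $t$ and $t_0$. The first two events are independent of $v$ and have probability $O(\eta)$. Hence $\Lambda=O(\eta)$, and \eqref{eq:decomp} gives the lower bound with constant $\tau$.

\textit{Second rule, under required reporting.} Admit if $v>t+\sqrt\eta$, and reject if $v<t-\sqrt\eta$. In between, admit a non-taker with probability $1/2$, and admit a taker exactly when $s-v>z$. The quantity $\E[m_0\mid W\text{ blank}]$ is continuous in $t$ and lies between $\Pr(v>t+\sqrt\eta)$ and $\Pr(v>t-\sqrt\eta)$. So the first equation in \eqref{eq:calib} has a solution $t=t_0+O(\sqrt\eta)$.

In the middle band $D=(\Phi((\xi-z)/\sigma_K)-1/2)_+$, which is positive exactly when $\xi>z$. Elsewhere $D=0$. The mean $j(z)$ of $D$ in the band is continuous, decreases from $1/2$ to $0$, and satisfies
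\[
\big(\Phi(1/\sigma_K)-1/2\big)\Pr(\xi>z+1)\le j(z)\le\Pr(\xi>z).
\]
The second equation in \eqref{eq:calib} reads $(1-\delta)\Pr(|v-t|\le\sqrt\eta)\,j(z)=\eta$. For small $\eta$ it has a solution, with $j(z)=\Theta(\sqrt\eta)$ and hence $z=(1+o(1))\gamma L/\sqrt2$. Therefore
\[
\E_1[\xi D]\ge z\eta=(1+o(1))(\gamma/\sqrt2)\,\eta L.
\]
The decision differs from $\one\{v>t_0\}$ only if the signal is revealing or $|v-t_0|=O(\sqrt\eta)$. So again $\Lambda=O(\eta)$, and \eqref{eq:decomp} gives the lower bound with constant $\gamma/\sqrt2$. The better of the two rules attains $\tau_*$.
\end{proof}

\end{document}
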